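# A Dichotomy for Fixed-Point Existence on Three States, and a Planar Exception on Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fixed-point existence problem for finite dynamical systems whose local transition functions are given by lookup tables and lie in a composition-closed class $\mathcal F$, and whose networks lie in a minor-closed class $\mathcal G$. For two states, Kosub showed that hardness depends on $\mathcal F$ and on $\mathcal G$ separately, with the planar graphs as the only threshold for $\mathcal G$. We determine for how many states this remains true.

(1) On three states, every one of the continuum many classes $\mathcal F$ is classified. The problem is NP-complete if $\mathcal F$ fails an explicit criterion and $\mathcal G$ contains the planar graphs. Otherwise it is solvable in polynomial time.

(2) On four or more states, there is a class generated by two functions whose problem is NP-complete on arbitrary networks but solvable in polynomial time on planar networks.

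Hence, unless P = NP, three is the largest number of states for which the two conditions separate.

## 1 Introduction

*Background.* A finite dynamical system places a variable on each vertex of a network and updates it by a function of the neighbouring variables. Its fixed points are the configurations that no update changes. Kosub [12] classified the problem of deciding whether a fixed point exists by two parameters: a *Post class* $\mathcal F$ of local functions and a minor-closed class $\mathcal G$ of networks. For boolean functions given by lookup tables, the problem is NP-complete if $\mathcal F$ contains the self-dual functions and $\mathcal G$ contains the planar graphs. It is in P otherwise.

In this result the two parameters do not interact. A function class that is hard on some networks is already hard on planar ones, so the hard pairs $(\mathcal F,\mathcal G)$ form a Cartesian product. This is not automatic: not-all-equal satisfiability, for example, is NP-complete but becomes easy on planar instances [14]. We ask: *for how many states does the product form survive?*

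An answer requires a classification beyond the boolean domain, which [12] leaves open. The obstacle named there is that three states already carry continuum many Post classes [10].

*Contributions of the paper.* The answer is three, unless P = NP.

- *Dichotomy for three states.* We define the *easy* Post classes by explicit conditions. With lookup tables, the problem is NP-complete if $\mathcal F$ is not easy and $\mathcal G$ contains the planar graphs. In all other cases we can decide whether a fixed point exists, and compute one, in polynomial time (Theorem 4.1). No finite basis is assumed. For finitely generated classes the criterion is decidable, and it also governs formulas and circuits whenever $\mathcal G$ contains the planar graphs (Corollary 4.10).
- *A planar exception for four or more states.* With lookup tables, an explicit class is NP-complete in general but tractable on planar networks (Theorem 5.1).

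The proof of the dichotomy avoids the lattice of ternary Post classes. We first reduce to classes containing the constants. Such a class either has no nontrivial congruence, or it divides a system into two boolean layers. In the second case we determine how one layer can switch the feedback cycles of the other.

*Related work.* Tractable boolean classes were identified by Barrett et al. [1] and completely classified in [12]. There are boolean classifications for counting fixed points [9] and for cycles of prescribed length [4]. I know of no earlier classification of fixed-point existence for all Post classes on three states.

The dichotomies for constraint satisfaction [2, 3, 19] do not give one directly. In a dynamical system each variable has exactly one defining equation, and further equations cannot be imposed at will. For instance, monotone boolean systems always have fixed points, while arbitrary systems of monotone boolean equations are NP-hard to solve.

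Several tools are borrowed. Enforcing a constraint by a vertex that otherwise negates itself is an idea used in [12]. Retractions, induced classes and the order constructed in Lemma 4.7 come from tame congruence theory [8]. Section 5 uses the planar duality of Dvořák and Kupec [5] and the algorithm of Kazda, Kolmogorov and Rolínek [11].

## 2 The Dynamical Systems Framework

*Systems.* Let $D$ be a finite set of *states*. A *system* $S$ consists of a simple undirected graph $G=(V,E)$, its *network*, and a function $f_v$ for each vertex $v$. The arguments of $f_v$ are the states of $v$ and its neighbours. A *fixed point* is a solution $x\in D^V$ of the equations $x_v=f_v(x)$. A vertex with the equation $x_v=x_v$ is *free*.

*The problem.* The input of $\mathrm{FixedPoints}_T(\mathcal F,\mathcal G)$ is a system with network in $\mathcal G$ and functions in $\mathcal F$, given by lookup tables. The question is whether it has a fixed point. Membership of the functions in $\mathcal F$ is a promise. The problem is clearly in NP.

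Tables are exponential in the degree, so our reductions must keep degrees bounded. If many vertices read $x_v$, we attach to $v$ a path of vertices copying $x_v$ and distribute the readers along it. If $f_v$ reads only $x_v$, distributing them in their cyclic order preserves planarity. We do this without further mention.

*Elementary algorithms.* Three kinds of systems can be solved in polynomial time on all networks.

- If all functions are monotone for an order on $D$ with a least element, iteration finds a fixed point. Dually, a monotone boolean system has a computable greatest fixed point, which lies above every $x$ with $x\le f(x)$.
- Affine systems over a finite field are solved by Gaussian elimination.
- A function is *essentially unary* if it depends on at most one argument. In a system of such functions each vertex has at most one predecessor. A fixed point exists if and only if the composition around every cycle of predecessors has one. The cycles can be solved independently.

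Throughout, cycles may have length one or two.

## 3 The Analysis Framework

*Post classes.* A Post class (clone) is a class of functions on $D$ that contains the projections and is closed under composition. We call a class monotone, affine or essentially unary if all its members are. The following boolean facts are standard [16].

- **(B1)** A class that is not monotone and preserves neither $\{0\}$ nor $\{1\}$ contains negation. It is affine or contains all self-dual functions. If it is affine, it is essentially unary or contains $x\oplus y\oplus z$.
- **(B2)** A class with both constants is monotone or contains negation. In the first case it consists of conjunctions and constants, or it contains OR. In the second case it is the class N of essentially unary functions, the class L of affine functions, or the class BF of all functions.
- **(B3)** In a non-affine function, all but two arguments can be fixed so that the result is non-affine. One level set of the resulting function has three elements.

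*Polynomials and tests.* The *polynomials* of $\mathcal F$ are the functions generated by $\mathcal F$ and the constants. They form a Post class $\mathcal P$. A *congruence* is an equivalence relation preserved by all unary polynomials, and hence by all polynomials.

We use Pálfy's theorem [15]: if $|D|\ge3$ and every unary polynomial is constant or a permutation, then $\mathcal P$ is essentially unary or is the class of affine functions of a vector space on $D$.

A relation $R\subseteq D^k$ is *testable* if, for some polynomial $g$,
$$R=\{y : g(x,y)=x \text{ for some } x\in D\}.$$
Preimages of testable relations under polynomials are testable.

*Flips.* A two-element set $U$ is a *flip* of a Post class if some unary member $\nu$ has range $U$ and interchanges its elements. Then $e=\nu^2$ is a retraction onto $U$. We identify $U$ with $\{0,1\}$.

The members with values in $U$, restricted to $U$, form a boolean Post class containing negation, the *induced class*. If $\varphi$ is in the induced class, then $\varphi(e(x_1),\dots,e(x_k))$ is in the original class.

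*Splits.* Let $|D|=3$. A nontrivial congruence has a two-element block $B$ and a block $\{s\}$. We call it a *split*. If there is no split, $\mathcal P$ is *simple*.

Given a split, put $\chi(s)=1$ and $\chi(b)=0$ for $b\in B$. The *pattern* of a tuple is its image under $\chi$. Each polynomial $f$ acts on patterns as a boolean function $\bar f$, and these functions form the *quotient class* $\mathcal Q$. The polynomials preserving $B$ restrict to the *inner class* $\mathcal I$ on $B$. Both classes contain the constants. If $B$ is a flip, its induced class is $\mathcal I$.

A system $S$ has a quotient system $\bar S$ with functions $\bar f_v$. Let $t$ be a fixed point of $\bar S$, and give state $s$ to the vertices with $t_v=1$. Their equations hold however the other vertices are filled from $B$. The remaining equations form a boolean system $S_t$ over $\mathcal I$. Thus *$S$ has a fixed point if and only if $S_t$ has one for some fixed point $t$ of $\bar S$.*

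*Signs.* The *sign* of a unary polynomial is $+1$ if it fixes $B$ pointwise and $-1$ if it interchanges the elements of $B$. Otherwise it is constant on $B$, and its sign is $0$. Signs multiply under composition.

Let $\lambda_{f,i}(y)$ be the sign of $f$ as a function of its $i$-th argument when the other arguments are $y$. If $\mathcal I$ is essentially unary, then $\lambda_{f,i}(y)$ depends only on the pattern of $y$, and we regard $\lambda_{f,i}$ as a function of patterns. In a system, $\lambda_{v,u}$ denotes the sign function of $f_v$ in the argument $x_u$.

*Graph minor classes.* A minor-closed class that omits a planar graph has bounded treewidth [17]. The following is [12, Theorem 4.3], whose proof works on any domain.

**Proposition 3.1.** *For fixed $D$ and bounded treewidth, systems given by lookup tables can be solved in polynomial time.*

*Proof.* Give each vertex $v$ a variable ranging over those rows of its table in which $f_v$ returns the state of $v$. Along each edge, require the two rows to agree on their common vertices. The solutions correspond to the fixed points, and the constraint graph is the network. Apply [6]. ∎

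## 4 Islands of Tractability on Three States

In this section $|D|=3$. We single out eight *types* of polynomial classes $\mathcal P$.

1. $\mathcal P$ is essentially unary.
2. $\mathcal P$ is affine over $\mathbb Z_3$.
3. $\mathcal P$ is monotone for a partial order with a least element.

The other five types require a split with the stated property.

4. $\mathcal Q$ is monotone or affine, and no unary polynomial has sign $-1$.
5. $\mathcal Q$ is monotone or essentially unary, and every unary polynomial of nonzero sign fixes $s$.
6. $\mathcal I$ is essentially unary and $\mathcal Q$ is affine. Every $\lambda_{f,i}$ is identically $0$ or equals $(-1)^{\ell}$ for an affine function $\ell$, which is constant if $\bar f=x_i$.
7. $\mathcal I$ is essentially unary and $\mathcal Q$ is monotone. If $t\le t'$ and $\lambda_{f,i}(t')\ne0$, then $\lambda_{f,i}(t)=\lambda_{f,i}(t')$.
8. $\mathcal I$ is essentially unary and $\mathcal Q$ is monotone. If $t\le t'$ and $\lambda_{f,i}(t)\ne0$, then $\lambda_{f,i}(t')=\lambda_{f,i}(t)$. Moreover, $\mathcal Q$ consists of conjunctions and constants, or $\{s\}$ is not testable.

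A Post class $\mathcal F$ is *easy* if it satisfies one of the following conditions.

- **(E1)** It preserves a set of one or two states and is monotone on that set.
- **(E2)** It preserves a two-element set $U$ and is affine on $U$. Moreover, for every ternary $g\in\mathcal F$, if $g(x,y,z)=x$ has a solution in $D^3$, then it has one in $U^3$.
- **(E3)** Its polynomial class is of one of the eight types.

**Theorem 4.1.** *Let $\mathcal F$ be a Post class on three states, and let $\mathcal G$ be closed under taking minors. If $\mathcal F$ is not easy and $\mathcal G$ contains all planar graphs, then $\mathrm{FixedPoints}_T(\mathcal F,\mathcal G)$ is NP-complete. Otherwise it is in P, and a fixed point can be computed in polynomial time whenever one exists.*

The proof is assembled in Section 4.3.

### 4.1 Tractable classes

**Proposition 4.2.** *If $\mathcal P$ is of one of the eight types, then systems over $\mathcal P$ can be solved in polynomial time on all networks.*

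*Proof.* Types 1–3 are covered by Section 2.

*Type 4.* Solve $\bar S$. By (B2), $\mathcal I$ is monotone, so every $S_t$ has a fixed point.

*Type 5.* Suppose the function at $v$ in $S_t$ depends on $x_u$. Then $f_v$ has nonzero sign in $x_u$ for some choice of the other arguments with pattern $t$. By assumption, raising $t_u$ to $1$ raises $\bar f_v$ to $1$.

If $\mathcal Q$ is monotone, take the greatest fixed point $t$ of $\bar S$. If $S_t$ had a dependency cycle, raising $t$ on that cycle would give $t'>t$ with $t'\le\bar f(t')$, which is impossible.

If $\mathcal Q$ is essentially unary, then along a dependency cycle of $S_t$ each $\bar f_v$ copies its predecessor. If $\bar S$ has a fixed point, choose one, $t$, that equals $1$ on all cycles of copies.

In both cases $S_t$ is acyclic and can be evaluated.

For types 6–8, call a cycle of vertices *bad at* a pattern $t$ if $t=0$ on the cycle and the product of the signs $\lambda_{v,u}(t)$ over its consecutive pairs $u,v$ is $-1$. Since $\mathcal I$ is essentially unary, each $v$ has at most one $u$ with $t_u=0$ and $\lambda_{v,u}(t)\neq0$. Bad cycles are therefore easy to find. For a fixed point $t$ of $\bar S$, the system $S_t$ is solvable exactly when no cycle is bad at $t$.

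*Type 6.* Each $v$ has at most one predecessor $u$ with $\lambda_{v,u}\not\equiv0$. In that case $\bar f_v$ vanishes whenever $t_u=0$, so, being affine, it is $x_u$ or $0$. Consider a cycle of predecessors.

If some $\bar f_v$ on the cycle is $0$, then every fixed point of $\bar S$ vanishes on the cycle. The cycle is then not bad exactly when its exponents $\ell$ sum to $0$, which is an affine condition on $t$.

Otherwise $t$ is constant on the cycle, and the product of the signs does not depend on $t$. If the product is $-1$, we must require $t=1$ on the cycle.

Add these equations to $\bar S$ and use Gaussian elimination.

*Type 7.* A cycle that is bad at the greatest fixed point of $\bar S$ is bad at every fixed point of $\bar S$. So only the greatest one needs to be examined.

*Type 8.* Start with $t=0$ and apply the following rules until $t$ no longer changes.

- (i) If $\bar f_v(t)=1$, set $t_v=1$.
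- (ii) If a cycle is bad at $t$, set $t=1$ on it.
- (iii) If $t_v=1$ and $\bar f_v$ is a conjunction of variables, set these variables to $1$.

Every fixed point $a$ of $S$ satisfies $t\le\chi(a)$ throughout. For (i) and (iii) this is clear. For (ii), the signs along the cycle are the same at $\chi(a)$ as at $t$. If one vertex of the cycle had its state in $B$, then all would, and the product $-1$ would give a contradiction.

At the end, $\bar f(t)\le t$ and no cycle is bad. If $\bar f(t)=t$, solve $S_t$. Otherwise some $v$ has $t_v=1$ and $\bar f_v(t)=0$. We claim that $S$ then has no fixed point.

If $\mathcal Q$ consists of conjunctions and constants, rule (iii) shows that $\bar f_v$ is the constant $0$, and the claim follows. In the other case $\{s\}$ is not testable, and we run the algorithm without rule (iii). Then $v$ was raised by rule (ii), as part of a cycle $Z$.

Suppose $a$ is a fixed point. Compose the local functions once around $Z$, from $v$ back to $v$, with input $x$. In each of them, replace every argument $w$ other than the predecessor on $Z$ as follows: use the constant $a_w$ if $\chi(a_w)=t_w$, and a new variable $y$ otherwise. This gives a polynomial $g(x,y)$.

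The substituted arguments have pattern $t$ when $y\in B$, and they agree with $a$ when $y=s$. Hence $g(\cdot,y)$ has sign $-1$ for all $y$, and only $s$ can be a fixed point of it. We have $g(s,s)=s$, since $a$ equals $s$ on $Z$.

For $y\in B$, the last function $f_v$ returns a state in $B$. If its predecessor supplies $s$, this follows from $\bar f_v(t)=0$. If it supplies a state in $B$, it follows from the nonzero sign. So $g$ tests $\{s\}$, a contradiction. ∎

**Proposition 4.3.** *If $\mathcal F$ satisfies (E1) or (E2), then systems over $\mathcal F$ can be solved in polynomial time on all networks.*

*Proof.* Under (E1), solve the monotone restriction. So assume that (E1) fails and (E2) holds, with $U=\{0,1\}$ and third state $2$.

By (B1), some unary $\nu\in\mathcal F$ interchanges $0$ and $1$. Applying (E2) to $g(x,y,z)=\nu(x)$ gives $\nu(2)\neq2$. Hence $U$ is a flip, with retraction $e=\nu^2$. We show that a system with a fixed point $a$ has one in $U^V$. Gaussian elimination then solves the problem.

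Suppose it has none. Define $c_w(y,z)$ to be $e(y)$, $\nu(y)$ or $z$, according as $a_w$ is $0$, $1$ or $2$. Then $c(0,2)=a$, and $c$ maps $U^2$ into $U^V$.

If $\mathcal F$ is essentially unary on $U$, the restricted system has a cycle whose composition is negation. Compose the original functions around this cycle, with input $x$, and replace each argument $w$ other than the predecessor by $c_w(y,z)$. Call the result $g(x,y,z)$.

Otherwise $\mathcal F$ contains $x\oplus y\oplus z$ on $U$. By linear algebra there is a set $J\subseteq V$ with $\bigoplus_{v\in J}(x_v\oplus f_v(x))=1$ for all $x\in U^V$. Put
$$g(x,y,z)=e(x)\oplus\bigoplus_{v\in J}\Bigl(e\bigl(c_v(y,z)\bigr)\oplus e\bigl(f_v(c(y,z))\bigr)\Bigr).$$
The number of summands is odd, so $g\in\mathcal F$.

In both cases $g(x,y,z)\neq x$ on $U^3$, while $g(x,0,2)=x$ for some $x$. This contradicts (E2). ∎

### 4.2 Intractable polynomial classes

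Call a Post class *hard* if its problem is NP-hard on planar networks of some bounded degree.

**Lemma 4.4.** *On any finite domain, a Post class is hard if it has a flip whose induced class contains the self-dual functions.*

*Proof.* The boolean self-dual functions are hard by [12, Theorems 4.4 and 4.7]; the networks constructed there have degree at most six. Replace each local function $\varphi$ by $\varphi(e(x_1),\dots,e(x_k))$. The fixed points are unchanged. ∎

Fix a surjection $\pi:D\to\{0,1\}$. A *gadget* is a planar system over $\mathcal P$ with at most three free *terminal* vertices on its outer face. It *realizes* a boolean relation $R$ if states $y$ of the terminals extend to a fixed point exactly when $\pi(y)\in R$.

If $\pi^{-1}(R)$ is testable, a star realizes $R$. Gadgets can replace the constraint vertices of a planar incidence graph without creating crossings.

**Lemma 4.5.** *The class $\mathcal P$ is hard if, for some $\pi$, it realizes*

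(a) *disequality and some clause with three literals, or*

(b) *all affine equations in at most three variables, and some binary relation with three elements.*

*Proof.* In (a), disequalities placed on the edges give all clauses. Reduce from Planar 3SAT [13].

In (b), disequalities turn the binary relation into implication. The clause $a\vee b\vee c$ holds exactly when there are $p,q,r$ with $p\oplus q\oplus r=1$, $p\to a$, $q\to b$ and $r\to c$. These constraints form a tree, so (a) applies. ∎

**Lemma 4.6.** *Let $U$ be a flip of $\mathcal P$ with retraction $e$, and suppose its induced class contains $\oplus$.*

(a) *For every polynomial $h$ with values in $U$, both level sets of $h$ are testable.*

(b) *Suppose $\kappa:D\to\{0,1\}$ is surjective, $\ker\kappa\neq\ker e$, and $\kappa(y)\ne\kappa(z)$ is testable. Then $\mathcal P$ is hard.*

(c) *If $\ker e$ is not a congruence, then $\mathcal P$ is hard.*

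*Proof.* (a) Use the equation $x=e(x)\oplus h(y)\oplus c$ with $c\in\{0,1\}$.

(b) Take $\pi=e$. By (a), affine equations are realized. Join terminals $y',z'$ through free vertices $y,z$ by the three tests
$$e(y')=e(y),\qquad \kappa(y)\neq\kappa(z),\qquad e(z)=e(z').$$
The two-element block of $\ker e$ contains both values of $\kappa$. So this path excludes exactly one pair of bits, namely the pair that puts both $y$ and $z$ in the singleton block. Apply Lemma 4.5(b).

(c) For some unary polynomial $p$, the map $\kappa=ep$ separates the two states identified by $e$. Apply (a) and (b). ∎

**Lemma 4.7.** *If $\mathcal P$ is simple and not of type 1, 2 or 3, then it has a flip whose induced class contains $\oplus$. In particular, $\mathcal P$ is hard.*

*Proof.* By Pálfy's theorem, some unary polynomial $p$ has a two-element range $U=\{0,1\}$. Relate $a$ and $b$ if $pq(a)=pq(b)$ for all unary polynomials $q$. This is a congruence contained in $\ker p$, so it is equality. Hence the unary polynomials with values in $U$ separate all states.

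Suppose $U$ is not a flip. Put $a\le b$ if $h(a)\le h(b)$ for all unary polynomials $h:D\to U$. This is a partial order preserved by $\mathcal P$, and $0<1$. Its connected components form a congruence, so it is connected. A connected order on three elements has a least or a greatest element. After reversing the order if necessary, $\mathcal P$ is of type 3, a contradiction.

So $U$ is a flip, with retraction $e$. By (B2) it remains to exclude that the induced class is essentially unary. Suppose it is.

The partition $\{U,D\setminus U\}$ is not a congruence, so some unary polynomial maps $U$ onto a different pair $W$. Consequently every binary polynomial with values in $U$ is essentially unary on $X\times Y$ for all $X,Y\in\{U,W\}$. The pairs $U$ and $W$ overlap and cover $D$. So any two tuples are joined by *steps*, each changing one coordinate within $U$ or within $W$.

Let $f$ be a nonconstant polynomial with values in $U$. Some step changes its value. After reordering the arguments, $f(\cdot,y)$ is nonconstant on some $X\in\{U,W\}$ for some $y$. By the preceding paragraph, a step in $y$ leaves this restriction to $X$ unchanged. Hence the restriction is independent of $y$.

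On the other pair, either $f(\cdot,y)$ is nonconstant for some $y$, and the same argument applies, or it always equals its value at the common state of $U$ and $W$. In both cases $f$ depends on its first argument only.

Finally, choose a unary polynomial $h:D\to U$ such that $(e,h)$ is injective. Every polynomial $g$ is determined by the essentially unary functions $eg$ and $hg$. If these depended on different arguments, $g$ would take four values. So $\mathcal P$ is of type 1, a contradiction.

Hardness follows from Lemma 4.6(c). ∎

**Lemma 4.8.** *If $\mathcal P$ has a split and is of none of the types 4–8, then it is hard.*

*Proof.* Choose a split with $\mathcal Q=\mathrm L$ if there is one, and any split otherwise. Boolean relations are realized with $\pi=\chi$. We begin with two observations.

First, suppose $\mathcal Q$ contains negation. Then some unary polynomial maps $B$ to $s$ and $s$ to some $b\in B$. So $\{s,b\}$ is a flip whose induced class is $\mathcal Q$ and whose retraction has kernel $\ker\chi$. If $\mathcal Q=\mathrm{BF}$, Lemma 4.4 applies. We may therefore assume that $\mathcal Q$ is monotone or affine. If $\mathcal Q=\mathrm L$, all affine equations on patterns are testable by Lemma 4.6(a).

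Second, call a binary polynomial $g$ a *guard* if $\bar g(x,y)=x$ and the sign of $g(\cdot,y)$ depends only on $\chi(y)$, being $-1$ for exactly one value $c$ of $\chi(y)$. We claim:

$(*)$ *If affine equations on patterns are testable and a guard exists, then $\mathcal P$ is hard.*

Indeed, the equation $x=g(x,y)$ always has the solution $s$. It has a solution in $B$ exactly when $\chi(y)\neq c$. Together with a test for $\chi(x)=\chi(z)$, it realizes the relation on $(y,z)$ that excludes only $(c,0)$. So Lemma 4.5(b) applies.

Since type 4 fails, there is a unary polynomial $\tau$ of sign $-1$.

**Case 1: every unary polynomial of nonzero sign fixes $s$.** Since type 5 fails, $\mathcal Q=\mathrm L$. If all functions $\lambda_{f,i}$ were constant, $\mathcal I$ would be essentially unary and type 6 would hold. So one of them changes when a single argument changes.

Fixing the other arguments gives a binary polynomial $g$ for which the sign $\lambda(y)$ of $g(\cdot,y)$ is not constant. Hence $\lambda(s)\neq\lambda(b)$ for some $b\in B$.

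By the first observation and by composition with $\tau$, both maps with kernel $\ker\chi$ and range $\{s,b\}$ are polynomials. Substituting one of them for $y$, we may assume that $\lambda$ depends only on $\chi(y)$, with $\lambda(0)\ne0$ and $\lambda(1)\neq\lambda(0)$.

Then $\bar g(0,0)=0$ and $\bar g(1,0)=1$, so $\bar g$ is $x$ or $x\oplus y$. In the second case $\lambda(1)=0$, and we replace $g$ by $g(g(x,y),y)$, which has quotient $x$ and signs $1,0$. After composing with $\tau$ if necessary, $\lambda(0)=-1\ne\lambda(1)$. Thus we have a guard, and $(*)$ applies.

**Case 2: some unary polynomial of nonzero sign moves $s$.** Its square is a retraction onto $B$. Composing with $\tau$ shows that $B$ is a flip. Let $\nu$ and $e=\nu^2$ be the associated maps.

If $\mathcal I=\mathrm{BF}$, apply Lemma 4.4. Suppose $\mathcal I=\mathrm L$. By Lemma 4.6(c) we may assume that $\ker e$ is a split. Its quotient class is L, so $\mathcal Q=\mathrm L$ by our choice of split. Then Lemma 4.6(b) applies with $\kappa=\chi$.

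We may therefore assume that $\mathcal I$ is essentially unary, so that signs depend only on patterns. For any sign functions $\lambda_1,\dots,\lambda_k$ of polynomials and any $\varepsilon=\pm1$, the relation
$$\lambda_1(y_1)\cdots\lambda_k(y_k)\neq\varepsilon\tag{1}$$
is testable. To see this, compose the corresponding functions of $x$ and then apply $e$ or $\nu$. A unary polynomial with values in $B$ has a fixed point exactly when its sign is not $-1$.

Whenever a sign function changes as one bit goes from $0$ to $1$, fixing the other arguments gives a binary polynomial. Its signs $(\lambda(0),\lambda(1))$ take one of three forms:

| Name | Signs | What (1) tests |
|---|---|---|
| off-switch | $(\pm1,0)$ | clauses of positive literals |
| on-switch | $(0,\pm1)$ | clauses of negative literals |
| sign-switch | $(\pm1,\mp1)$ | affine equations |

If both an off-switch and an on-switch exist, (1) tests all clauses. Two parallel 2-clauses give disequality, so Lemma 4.5(a) applies. This covers the case in which one of the two switches exists and $\mathcal Q$ contains negation. If a sign-switch exists together with one of the other two kinds, Lemma 4.5(b) applies.

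If there is no switch, type 6 or 7 holds. If there are only off-switches and $\mathcal Q$ is monotone, type 7 holds. Two possibilities remain.

*Only on-switches exist, and $\mathcal Q$ is monotone.* Since type 8 fails, $\{s\}$ is testable and $\mathcal Q$ contains OR. So $\chi(y)\vee\chi(z)$ is testable. Together with the negative clauses, this gives disequality and a clause with three literals. Apply Lemma 4.5(a).

*Only sign-switches exist.* Affine equations are testable, and every sign function is identically $0$ or of the form $(-1)^\ell$. Both level sets of each such $\ell$ are testable by (1). Both level sets of each $\bar f$ are testable by substituting $f$ into a test for $\chi(y)=c$.

If one of these functions is not affine, (B3) and Lemma 4.5(b) give hardness. Otherwise, since type 6 fails, some $f$ has $\bar f=x_i$ and $\lambda_{f,i}=(-1)^\ell$ with $\ell$ nonconstant. Fixing all arguments except $x_i$ and one on which $\ell$ depends gives a guard. Apply $(*)$. ∎

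### 4.3 Putting the pieces together

It remains to remove the constants. We say that $\mathcal F$ *pins* a state $a$ if some planar system over $\mathcal F$ has a fixed point and has a vertex whose state is $a$ in all its fixed points. If $\mathcal F$ pins $a$, it also pins $u(a)$ for every unary $u\in\mathcal F$.

**Proposition 4.9.** *If $\mathcal F$ is not easy, then it is hard.*

*Proof.* Since (E3) fails, $\mathcal P$ is hard by Lemmas 4.7 and 4.8. Every polynomial has the form $f(x,0,1,2)$ with $f\in\mathcal F$.

If $\mathcal F$ pins all three states, attach to each vertex private copies of the three pinning systems, each by a single edge. This supplies the constants and preserves planarity and bounded degree. So it suffices either to pin all states or to prove hardness directly.

**Case 1: $\mathcal F$ preserves a two-element set $U=\{0,1\}$.** By (B1), some unary $\nu\in\mathcal F$ interchanges $0$ and $1$. Since $\{2\}$ is not preserved, some unary member maps $2$ into $U$. It therefore suffices to pin $2$.

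If $\nu(2)=2$, the equation $x=\nu(x)$ does so. Otherwise $U$ is a flip, with retraction $e$. By (B1) and Lemma 4.4, we may assume that $\mathcal F$ is affine on $U$.

As (E2) fails, there is a system
$$x=g(x,y,z),\qquad y=y,\qquad z=z$$
that has a fixed point but none in $U^3$. Apply $e$ to its three right-hand sides, one after another. The final system has no fixed point. Consider the last system in this sequence that has one. The vertex modified next has state $2$ in all its fixed points, for otherwise one of them would survive the modification. Thus $2$ is pinned.

**Case 2: $\mathcal F$ preserves no nonempty proper subset.** For each state $a$, the set of values $u(a)$ with $u\in\mathcal F$ unary is preserved by $\mathcal F$, so it equals $D$. It therefore suffices to pin one state. A constant function does this, so assume that $\mathcal F$ has none.

*Suppose all unary members are permutations.* They form a transitive group. A transposition pins its fixed state. So assume the group consists of the translations of $\mathbb Z_3$.

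For $f\in\mathcal F$, each map $x\mapsto f(x+a_1,\dots,x+a_k)$ is then a translation. Hence $f$ commutes with translations. Translations preserve no split, so $\mathcal P$ is simple.

By Lemmas 4.7 and 4.6(a), the complement of some state is testable. After a translation, some polynomial $p(x,y)=f(x,y,0,1,2)$ with $f\in\mathcal F$ tests $y\neq0$. Then
$$f(x,y,z,z+1,z+2)=p(x-z,y-z)+z$$
belongs to $\mathcal F$ and tests $y\ne z$. So planar 3-colourability [7] reduces to our problem.

*Suppose some unary member has a two-element range $U$.* Its square is not constant, so the square is a retraction $e$ onto $U$. Name the states so that $U=\{0,1\}$ and $e(2)=1$.

Choose a unary $u\in\mathcal F$ with $u(0)=2$. Since $eue$ is not constant, $u(1)=0$. Put $\mu=ue$ and $\nu=e\mu$. Then
$$(e,\nu,\mu)(w)=\begin{cases}(0,1,2)&\text{if } w=0,\\ (1,0,0)&\text{if } w\in\{1,2\}.\end{cases}$$
In particular, $U$ is a flip of $\mathcal F$.

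Let $p(x)=f(x,0,1,2)$ be any unary polynomial, with $f\in\mathcal F$. The functions
$$k_1(w)=e f(\nu w,ew,\nu w,\mu w),\qquad k_2(w)=e f(\mu w,ew,\nu w,\mu w)$$
lie in $\mathcal F$ and depend only on $e(w)$. Neither is constant, so each takes different values in $U$ at $0$ and at $1$. They agree at $1$, and hence also at $0$. This says that $ep(1)=ep(2)$. Therefore $\ker e$ is a split, with $B=\{1,2\}$ and $s=0$.

If some such $p$ has sign $-1$, put $k(x)=f(x,\nu x,ex,\mu\nu x)$. This member of $\mathcal F$ agrees with $p$ on $B$. Since $ek$ is not constant, $k(0)=0$. So $x=k(x)$ pins $0$.

If no $p$ has sign $-1$, then $\mathcal Q$ is not affine, because type 4 fails. Up to renaming the two values, $\mathcal Q$ is generated by the constants and the class that $\mathcal F$ induces on $U$. So this induced class is not affine either. It contains negation, and (B1) and Lemma 4.4 finish the proof. ∎

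*Proof of Theorem 4.1.* If $\mathcal F$ is easy, apply Propositions 4.2 and 4.3. If $\mathcal G$ omits a planar graph, apply Proposition 3.1. In the remaining case, apply Proposition 4.9. ∎

**Corollary 4.10.** *Let $\mathcal F$ be a Post class on three states, given by a finite basis. It is decidable whether $\mathcal F$ is easy. If $\mathcal G$ is minor-closed and contains all planar graphs, then the problem with formulas or circuits over the basis is in P if $\mathcal F$ is easy, and NP-complete otherwise.*

*Proof.* Condition (E1), the restriction to $U$ in (E2), types 1–3, the splits and the properties of $\mathcal Q$ can all be checked on the basis. Each remaining condition concerns functions with at most three arguments, or is violated by such a function if it is violated at all: fix the other arguments as in the proofs above. The ternary members of $\mathcal F$ and of $\mathcal P$ can be listed.

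Our hardness reductions have bounded degree and so use finitely many functions, each with a fixed formula. For tractability, turn every gate into a vertex and bound the degrees by copying. The algorithms for easy classes work on all networks. ∎

## 5 A Planar Exception on Four or More States

Let $D=B\mathbin{\dot\cup} C$, where $B=\{0,1\}$ and $|C|\geq2$. Colour the states of $C$ with two colours, using both. Write $y\sim z$ if $y$ and $z$ lie in $C$ and have the same colour.

Let $\rho$ interchange $0$ and $1$ and fix $C$ pointwise. Put
$$g(x,y,z)=\begin{cases}1&\text{if } x=0\text{ and } y\sim z,\\0&\text{otherwise.}\end{cases}$$
Let $\mathcal K$ be the Post class generated by $\rho$ and $g$.

**Theorem 5.1.** *With lookup tables, fixed-point existence for $\mathcal K$ is NP-complete on arbitrary networks and is in P on planar networks.*

The algorithm rests on the following lemma. An *equality clause* is a disjunction of literals $y=z$ and $y\neq z$ over boolean variables.

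**Lemma 5.2.** *Satisfiability of equality clauses with a planar incidence graph can be decided in time polynomial in $\sum_c 2^{m_c}$, where $m_c$ is the number of variables of clause $c$.*

*Proof.* A nonempty set $M$ of boolean vectors of equal parity is an *even $\Delta$-matroid* if it has the following exchange property. For all $a,b\in M$ and every coordinate $i$ where they differ, there is another such coordinate $j$ with $a+\mathbf e_i+\mathbf e_j\in M$. Here $\mathbf e_i$ is the $i$-th unit vector.

By [11, Theorem 21], a boolean constraint system can be solved in polynomial time if every variable occurs in exactly two constraints and all constraints are even $\Delta$-matroids given by lists of tuples. We pass to such a system by planar duality, as in [5].

Clauses with at most one variable are constant and can be dealt with first. Replace every other clause vertex by a cycle of new edges through its neighbours, in their cyclic order, so that the clause becomes a face. Treat the components of the resulting plane multigraph separately. Every edge lies on two distinct faces.

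Give each edge an unknown, standing for the sum modulo $2$ of the values at its ends. A vector of unknowns arises from an assignment exactly when its sum around every face is even. For a face that is not a clause, split this parity condition into a chain of parity constraints of arity at most three.

A clause is false exactly when certain linear equations in the unknowns of its face hold. Its constraint is therefore the set $M$ of even-weight vectors outside an affine subspace $W$, which may be empty. The parity constraints also have this form, with $W=\emptyset$. If some $M$ is empty, reject.

Let $a,b\in M$ differ at $i$, and let $J$ be the set of the other coordinates where they differ. Then $|J|$ is odd, and
$$b=\sum_{j\in J}(a+\mathbf e_i+\mathbf e_j).$$
An affine subspace over $\mathbb F_2$ is closed under sums of an odd number of elements. Since $b\notin W$, some summand lies outside $W$, and hence in $M$. So $M$ is an even $\Delta$-matroid. ∎

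*Proof of Theorem 5.1.* **Hardness.** The equation $y=\rho(y)$ lets $y$ take any state in $C$ and no other. For $y_1,y_2,y_3\in C$, the equation
$$x=g\bigl(g(g(x,y_1,y_2),y_2,y_3),y_1,y_3\bigr)$$
has a solution exactly when the three colours are not all equal. This reduces not-all-equal 3SAT without negations [18] to our problem.

**The functions of $\mathcal K$.** The partition into $B$ and singletons is a congruence, so signs on $B$ are defined as in Section 3. Call the functions $x_i$ and $\rho(x_i)$ *wires*. All other members of $\mathcal K$ have values in $B$.

We claim that every $f\in\mathcal K$ has at most one argument $i$ with $\lambda_{f,i}\not\equiv0$. We call it the *pointer* of $f$. We claim further that, for this $i$, there are $\varepsilon=\pm1$ and a set $A$ of pairs of other arguments, repetitions allowed, such that
$$\lambda_{f,i}(y)=\begin{cases}\varepsilon&\text{if } y_j\sim y_l\text{ for all }(j,l)\in A,\\0&\text{otherwise.}\end{cases}$$

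We use induction on terms. The claim holds for projections, and applying $\rho$ only negates the signs. Let $f=g(h,h_1,h_2)$. If $h_1$ or $h_2$ has values in $B$, then $f$ is constant.

Otherwise $h_1$ and $h_2$ are wires on some $x_j$ and $x_l$, and $h_1\sim h_2$ is equivalent to $x_j\sim x_l$. Then $\lambda_{f,i}$ vanishes for $i\in\{j,l\}$. For any other $i$, it equals $-\lambda_{h,i}$ where $y_j\sim y_l$, and $0$ elsewhere. This proves the claim.

The pointer and $\varepsilon$ can be read from the table. For $A$ we may take all pairs that satisfy $y_j\sim y_l$ wherever the sign is nonzero.

**Reduction to clauses.** In a system over $\mathcal K$, the pointer cycles are disjoint. Call such a cycle *odd* if the product of its signs $\varepsilon$ is $-1$.

For each odd cycle of wires, form a *cluster* consisting of all wire vertices whose pointers lead into it through wires. Clusters are disjoint and connected. In a fixed point, all vertices of a cluster have the same state, and this state lies in $C$.

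Every other odd cycle $Z$ contains a function with values in $B$. So all its states in a fixed point lie in $B$. Let $A_Z$ be the union of the sets $A$ along $Z$.

We claim that a fixed point exists exactly when the clusters can be 2-coloured so that, for every such $Z$,

$(**)$ some pair in $A_Z$ contains a vertex outside all clusters, or joins two clusters of different colours.

Given a fixed point, colour the clusters by their states. If $(**)$ failed for $Z$, the signs along $Z$ would multiply to $-1$, which is impossible.

Conversely, given a colouring, assign to each cluster a state of its colour, and let all other vertices range over $B$. Their equations form a boolean system in which each function depends at most on its pointer. By $(**)$, each remaining odd cycle contains a constant function. So this system is solvable.

Discard the cycles for which the first alternative in $(**)$ holds. Each remaining cycle imposes a disjunction of disequalities between clusters.

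**Planarity.** Contract every cluster to a variable vertex. Of each remaining cycle, keep a path $v_1,\dots,v_m$ through its vertices, together with their edges to clusters. Delete all other vertices and edges.

Replace each edge $v_rv_{r+1}$ by two new boolean variables $w_r,w'_r$, both adjacent to $v_r$ and $v_{r+1}$. The graph stays planar. At $v_r$, place the clause
$$(w_{r-1}\neq w'_{r-1})\ \vee\ (\text{the disequalities contributed by } v_r)\ \vee\ (w_r=w'_r),$$
omitting the first term if $r=1$ and the last if $r=m$.

These clauses can be satisfied by a choice of the new variables exactly when the disjunction of the cycle holds. The clause at $v$ has at most $\deg(v)+4$ variables. So Lemma 5.2 runs in time polynomial in the size of the lookup tables. ∎

**Corollary 5.3.** *Assume $\mathrm P\neq\mathrm{NP}$, and fix a domain with $k\geq2$ states. Consider the pairs $(\mathcal F,\mathcal G)$ of a Post class and a minor-closed graph class for which $\mathrm{FixedPoints}_T(\mathcal F,\mathcal G)$ is NP-complete. These pairs form a Cartesian product if and only if $k\leq3$.*

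*Proof.* For $k=2$ use [12], and for $k=3$ use Theorem 4.1.

For $k\ge4$, the class $\mathcal K$ is NP-complete on all graphs. The class of all functions is NP-complete on planar graphs, by Lemma 4.4. A Cartesian product would therefore contain the pair consisting of $\mathcal K$ and the planar graphs, which is in P by Theorem 5.1. ∎

## 6 Conclusion

For lookup tables, the boolean dichotomy extends to all Post classes on three states, and the threshold for networks is still the class of planar graphs. A fourth state allows two states to carry data while the other two only test it. This suffices to produce an NP-complete class that is tractable on planar networks.

Two questions are left open here. The first is on which minor-closed classes, between the planar graphs and all graphs, the class $\mathcal K$ remains tractable. The second is the three-state classification for formulas and circuits on minor-closed classes that omit a planar graph but have unbounded degree.
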